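# Gossip-Based Rumor Spreading with Small Messages and Few Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip is considered message-efficient because a node calls only one neighbor per round. Yet the fast gossip algorithms for arbitrary graphs with $\mathrm{polylog}\,n$-bit messages, including the $\tilde O(D+\sqrt n)$-round algorithm of Dufoulon, Moses and Pandurangan [PODC 2026], can make every node place polynomially many calls. We ask how fast a rumor can spread when the *total number of calls placed by each node* is limited. We consider synchronous networks of diameter $D$ whose $n$ nodes start together and know $n$ and their neighbors' IDs. The following results hold with high probability.

1. A rumor can be spread by gossip with $\mathrm{polylog}\,n$-bit messages in $\sqrt{nD}\cdot n^{o(1)}$ rounds, with every node placing only $n^{o(1)}$ calls. More generally, for $1\le b\le n$, a budget of $b\,n^{o(1)}$ calls per node gives $(D+\sqrt{nD/b}+b)\,n^{o(1)}$ rounds.
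2. In the $KT_1$ CONGEST model, broadcast, leader election and minimum spanning tree (MST, with polynomially bounded weights) can be solved in $\sqrt{nD}\cdot n^{o(1)}$ rounds with $n^{1+o(1)}$ messages. Earlier algorithms with this many messages take almost linear time. For $D=n^{o(1)}$, the MST algorithm is worst-case optimal in both rounds and messages, up to $n^{o(1)}$ factors. The best previous message bound at this running time was $\tilde O(n^{4/3})$ [Izumi, Kitamura and Masuzawa, 2026].

The main tool is a recursive procedure by which the two endpoints of an edge agree to discard it, usually without communicating over it.

## 1 Introduction

In *rumor spreading*, one node of an unknown connected graph $G=(V,E)$ holds a piece of information that must reach all the others. We write $n=|V|$, $m=|E|$, and $D$ for the diameter. A *gossip* algorithm lets each node call at most one neighbor per round. A $t$-round gossip algorithm therefore sends $O(nt)$ messages, while flooding sends $\Theta(m)$.

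With messages of $\tilde O(n)$ bits, gossip spreads a rumor in $\tilde O(D)$ rounds [5, 13]. With messages of $\mathrm{polylog}\,n$ bits, Ghaffari and Kuhn [10] obtained $\tilde O(\sqrt{nD})$ rounds, and Dufoulon, Moses and Pandurangan [8] improved this to $\tilde O(D+\sqrt n)$.

The algorithm of [8] spreads the rumor over a sparse subgraph in which each node is responsible for $O(\log n)$ edges. Finding these few edges is expensive: every node of degree up to about $\sqrt n$ first calls all of its neighbors. The algorithm can thus send about $n^{3/2}$ messages, even when $D$ is small.

This cost is not specific to gossip. Even when a node may address all its neighbors in each round, the known small-message algorithms with $n^{1+o(1)}$ messages take $n^{1-o(1)}$ rounds in the worst case [10, 12, 16, 19]. This suggests the following question.

> Can gossip with small messages spread a rumor in truly sublinear time on every graph of small diameter, if each node may place only $n^{o(1)}$ calls in the whole execution?

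We show that it can, in $\sqrt{nD}\cdot n^{o(1)}$ rounds. For $D=n^{o(1)}$ this is the running time of [8] up to a factor $n^{o(1)}$.

### 1.1 Model

We use the GOSSIP-CONGEST model of [8]. The graph $G$ is simple and connected. Nodes have distinct $O(\log n)$-bit IDs and know the IDs of their neighbors ($KT_1$). They know $n$; a constant-factor upper bound suffices. They do not know $D$. All nodes start in the same round and use private randomness.

In each synchronous round a node may *call* one neighbor, and the two exchange $\mathrm{polylog}\,n$ bits. A node answers all calls that it receives. The rumor fits in one message.

We count the calls that each node *places*, including calls that return nothing new. Answered calls cannot be limited in this way, as a star graph shows.

In the $KT_1$ CONGEST model the initial knowledge is the same, but a node may send $O(\log n)$ bits to each neighbor in every round.

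As usual, $\tilde O$ hides $\mathrm{polylog}\,n$ factors. We write $\hat O$ to hide a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$. "With high probability" (w.h.p.) means with probability at least $1-n^{-a}$, for any desired constant $a$.

### 1.2 Our Contributions

**Rumor spreading with a call budget (Section 4).** The parameter $b$ is known to all nodes.

**Theorem 1.1.** *For every integer $1\le b\le n$, there is a GOSSIP-CONGEST algorithm that w.h.p. solves rumor spreading in $\hat O(D+\sqrt{nD/b}+b)$ rounds, with every node placing $\hat O(b)$ calls. In particular, $\hat O(1)$ calls per node suffice for $\hat O(\sqrt{nD})$ rounds.*

Our focus is small $b$. At the other end, if $D$ is known up to a constant factor, then $b\approx(nD)^{1/3}$ gives $\hat O(D+(nD)^{1/3})$ rounds. So the $\tilde\Omega(D+\sqrt n)$ lower bound conjectured in [8] cannot hold for $D\le n^{1/2-\varepsilon}$.

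**A sparse subgraph with square-root distances (Section 3).** Theorem 1.1 rests on the following construction.

**Theorem 1.2.** *For every integer $1\le b\le n$, there is a GOSSIP-CONGEST algorithm that w.h.p. computes a spanning subgraph $H$ of out-degree $O(\log^2 n)$ such that, for all $u,v\in V$,*
$$d_H(u,v)=\hat O\Big(d_G(u,v)+\sqrt{n\,d_G(u,v)/b}\Big).$$
*It takes $\hat O(\sqrt{n/b}+b)$ rounds, and every node places $\hat O(b)$ calls.*

**Applications (Section 5).** The bounds of Theorem 1.1 also hold for spanning tree construction, leader election and aggregate functions. In CONGEST we obtain the following.

**Theorem 1.3.** *For every integer $1\le b\le n$, the following problems can be solved w.h.p. in $KT_1$ CONGEST with $\hat O(\min\{m,nb\})$ messages:*

1. *broadcast, leader election and spanning tree construction, in $\hat O(D+\sqrt{nD/b})$ rounds;*
2. *MST with polynomially bounded integer weights, in $\hat O(D+\sqrt n+\sqrt{nD/b})$ rounds.*

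MST requires $\Omega(n)$ messages (see [12]). It also requires $\tilde\Omega(\sqrt n)$ rounds already at diameter $O(\log n)$ [7, 21]. Whether $\tilde O(n)$ messages and $\tilde O(D+\sqrt n)$ rounds can be achieved together is posed as an open problem in [12] and [16]. With $b=1$, Theorem 1.3 achieves both up to $n^{o(1)}$ factors when $D=n^{o(1)}$. We do not claim this for general $D$.

**Table 1.** Rumor spreading with small messages on arbitrary graphs.

| Result | Model | Rounds | Total messages |
|---|---|---|---|
| Ghaffari & Kuhn [10] | gossip | $\tilde O(\sqrt{nD})$ | $\tilde O(n\sqrt{nD})$ |
| Dufoulon, Moses & Pandurangan [8] | gossip | $\tilde O(D+\sqrt n)$ | $\tilde O(nD+n^{3/2})$ |
| King, Kutten & Thorup [19] | CONGEST | $\tilde O(n)$ | $\tilde O(n)$ |
| Ghaffari & Kuhn [10]; Gmyr & Pandurangan [12] | CONGEST | $\tilde O(D+n/b)$ | $\tilde O(nb)$ |
| Izumi, Kitamura & Masuzawa [16], for $1\le\alpha\le b\le\sqrt n$ | CONGEST | $\tilde O(\alpha D+\frac{n}{\alpha b}+\frac{\alpha n}{b^2}+b)$ | $\tilde O(nb)$ |
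| Theorem 1.1, with $b=1$ | gossip | $\hat O(\sqrt{nD})$ | $\hat O(n)$ |
| Theorem 1.3 | CONGEST | $\hat O(D+\sqrt{nD/b})$ | $\hat O(nb)$ |

### 1.3 Technical Overview

**Hidden shortcuts.** Consider a long chain of layers of $d$ nodes each, with consecutive layers densely connected and one extra edge joining two distant layers. An endpoint of this shortcut cannot tell it from its other edges.

A graph sketch summed over an interval of layers cancels the edges inside the interval. The shortcut still remains hidden among the roughly $d^2$ ordinary edges that leave the two ends. The end layers could call along all their edges and have them removed from the sketch, but this costs them $d$ calls per node.

**Cutting different edges at different places.** We hash the edges into classes and use a different interval for each class. With $d$ classes whose intervals end at different layers, each node calls along only about one edge. For the class of the shortcut, the sketch is then free of ordinary edges. So a window of $d$ layers replaces $d$ calls per node.

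In general graphs, edges of intermediate length also cross the cut, and there can be too many to recover. We therefore recurse. A cluster splits a class into $k=n^{o(1)}$ subclasses and assigns them to $k$ concentric *bands*. Smaller clusters along each band discard the edges of its subclasses. The few edges that still cross are recovered from a sketch.

**Why the square root appears.** In the analysis each cluster has a *price* $\omega$, meaning that it can handle any class containing at most a $1/\omega$ fraction of the edges. At the bottom level, the prices sum to $O(n/b)$.

Going up one level multiplies the radius by about $k$, and divides the total price by about $k^2$. One factor $k$ comes from splitting the class. The other arises because a typical band meets only a $1/k$ share of the price inside its cluster.

A sampling lemma bounds the number of badly stretched edges by the total price, up to a logarithmic factor. Hence about $n/(br^2)$ edges have stretch above $r$, and Cauchy–Schwarz gives Theorem 1.2. The algorithm never computes a price; it tries every rate.

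### 1.4 Related Work and Comparison

The total communication of gossip has long been studied on complete graphs, notably by Karp, Schindelhauer, Shenker and Vöcking [18]. On arbitrary graphs with *large* messages, sparse spanners can be found with few messages [4, 5, 13]. For small messages, King, Kutten and Thorup [19] reached $\tilde O(n)$ messages using the edge cancellation that underlies graph sketches [1]. The algorithms of [8, 10, 12] combine sketches with a degree threshold.

The closest work is that of Izumi, Kitamura and Masuzawa [16]. They decompose a sampled subgraph by the method of Miller, Peng and Xu [20], let boundary nodes use all their edges, and recover the remaining outgoing edges of a part from a sketch. One level of our procedure has the same outline. The new ingredients are the different boundaries for different classes, the recursion, and the price analysis.

Their round bound in Table 1 is at least $\max\{\sqrt{nD/b},\,n/b^{3/2}\}$ for every $\alpha$. Theorem 1.3 is thus never worse by more than $n^{o(1)}$, and it removes the term $n/b^{3/2}$, which is linear for constant $b$.

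Several supporting tools adapt known ideas, and we prove the versions that we need. Our covers are sparse neighborhood covers [2], built as in [20]. Using a hierarchy of clusters to tell nodes when a BFS is approaching comes from work on energy complexity [6, 11]. The sampling lemma is in the spirit of [17] and is proved with the clustering of Baswana and Sen [3]. Lemma 3.1 is a distance version, with $n^{o(1)}$ losses, of the $k$-out sampling theorem of Holm et al. [15]. Spanners of polynomial stretch have also been obtained from sketches in the streaming and simultaneous communication models [9].

## 2 Preliminaries

Logarithms are to base 2. For a sufficiently large constant $c$, let
$$L=\lceil c\log n\rceil,\qquad k=2^{\lceil\sqrt{\log n\log\log n}\rceil},\qquad J=\lceil\log_k n\rceil .$$
Then $k^{O(1)}L^{O(J)}=\hat O(1)$. We assume that $n$ is large, so that $L\ge30$ and $k\ge L^6$.

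Each failure event below has probability $2^{-\Omega(L)}$, and there are polynomially many of them. So w.h.p. none occurs. Each step of our algorithms is given a fixed number of rounds known to all nodes.

For $A\subseteq V$, let $E(A)$ be the set of edges of $G$ with at least one endpoint in $A$. All subgraphs have vertex set $V$ and may be disconnected. The *stretch* in $H$ of an edge $\{u,v\}\in E$ is $d_H(u,v)$. The *diameter of $A$ in $H$* is $\max_{u,v\in A}d_H(u,v)$.

A subgraph has *out-degree* $\Delta$ if each of its edges is owned by an endpoint, and each node owns at most $\Delta$ edges and knows them. In an *exchange*, every node calls along the edges that it owns. As in [8], this simulates one CONGEST round on the subgraph in $\Delta$ rounds.

Consider a rooted tree of depth at most $\rho$ whose nodes know their parents and depths. To broadcast, a node of depth $a$ calls its parent in round $a$. To convergecast, it calls in round $\rho-a+1$. Carrying $s$ messages in either direction takes $s\rho$ rounds and $s$ calls per node.

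### 2.1 Edge Classes

A *class* is a pair $\theta=(h,x)$. Here $h$ is an $L$-wise independent random function from unordered ID pairs to $\{0,1\}^L$, and $x$ is a bit string of length at most $L$. A class fits in one message.

Its edge set $E_\theta$ consists of the edges $e$ for which $h(e)$ begins with $x$. Its *rate* is $q(\theta)=2^{-|x|}$. Appending $\log k$ bits to $x$ gives *subclasses* $\theta_1,\dots,\theta_k$, which have rate $q(\theta)/k$ and partition $E_\theta$.

**Lemma 2.1.** *Fix $x$ and $X\subseteq E$. Let $\mu=q(\theta)|X|$ and $Z=|X\cap E_\theta|$.*

1. *If $s\ge\max\{\mu,L\}$, then $\Pr[Z>6s]\le2^{-L}$.*
2. *If $\mu\ge1/2$, then $\Pr[Z>0]\ge1/3$.*

*Proof.* We have $\mathbb E\binom ZL\le\mu^L/L!\le(es/L)^L$, while $Z>6s$ implies $\binom ZL\ge(6s/L)^L$. Markov's inequality gives (1). For (2), $\mathbb E Z^2\le\mu+\mu^2$, so $\Pr[Z>0]\ge\mu^2/\mathbb EZ^2\ge\mu/(1+\mu)$. ∎

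### 2.2 Graph Sketches

We use the standard sparse recovery form of graph sketches.

**Lemma 2.2.** *Let $S$ be a set of nodes in a tree of depth at most $\rho$, and let $E'\subseteq E$. Suppose each node of the tree knows whether it is in $S$ and which of its edges are in $E'$. In $O(s\rho)$ rounds and $O(s)$ calls per node, the nodes of the tree either learn the edges of $E'$ leaving $S$, if there are at most $s$, or learn that there are more than $s$. The error probability is at most $2^{-L}$.*

*Proof.* Number the possible ID pairs $1,\dots,P$, and fix a prime $p$ between $2^LP$ and $2^{L+1}P$. Each node of $S$ forms a vector over $\mathbb F_p$ indexed by the pairs. For each of its edges in $E'$, the entry is $+1$ if the node has the smaller ID and $-1$ otherwise. All other entries are zero. The sum $y$ of these vectors is supported exactly on the edges of $E'$ leaving $S$.

The root broadcasts a random $z\in\mathbb F_p$. By convergecast it obtains $\sum_e y_ez^e$ and the sums $\sum_e y_ee^i$ for $0\le i<2s$.

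Any $2s$ columns of this Vandermonde system are independent, so at most one $s$-sparse vector has these $2s$ sums. If one exists and also matches $\sum_e y_ez^e$, the root broadcasts it. Otherwise it reports that there are more than $s$ edges. A vector other than $y$ passes the last test with probability at most $P/p$. ∎

### 2.3 Communication Primitives with Few Calls

Let $H$ be a subgraph of out-degree $\Delta\ge1$.

**Waves.** Each node $u$ is given a start value $\sigma_u\in\{0,\dots,R\}\cup\{\infty\}$. The *label* of $v$ is $\lambda(v)=\min_u(\sigma_u+d_H(u,v))$. In a *wave of range $R$*, every node with $\lambda(v)\le R$ learns its label. It becomes a root if $\lambda(v)=\sigma_v$. Otherwise it learns an $H$-neighbor of label $\lambda(v)-1$, which becomes its parent.

**Covers.** A *$\Lambda$-cover* of $H$ consists of $L$ partitions of $V$ into *clusters*, each spanned by a rooted tree in $H$ of depth at most $L\Lambda$. Clusters of different partitions are regarded as distinct. The *margin* of a node $v$ with respect to a cluster $C$ is
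$$\delta_C(v)=d_H(v,V\setminus C).$$
It is zero outside $C$ and may be infinite. Every node $v$ must have a designated *home* cluster $C$ with $\delta_C(v)>\Lambda$. For each cluster containing it, a node knows the root, its parent, its depth, and $\min\{\delta_C(v),\Lambda+1\}$.

**Lemma 2.3.** *W.h.p., a $\Lambda$-cover can be computed using $L$ waves of range $L\Lambda$, $L$ waves of range $\Lambda$, $L$ exchanges, and $L$ broadcasts of $L\Lambda$ rounds each.*

*Proof.* We build the partitions independently, following [20]. Each node $u$ draws an exponential variable $x_u$ of mean $\Lambda$. W.h.p. all $x_u\le L\Lambda$. Run a wave with $\sigma_u=L\Lambda-\lfloor x_u\rfloor$, and take its trees as the clusters. The root of the tree containing $v$ attains the minimum in the definition of $\lambda(v)$. A broadcast, scheduled by labels in place of depths, tells each node its root and depth.

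Fix $v$. By memorylessness [20], with probability at least $e^{-(2\Lambda+1)/\Lambda}\ge e^{-3}$, the smallest of the values $d_H(u,v)-x_u$ is more than $2\Lambda+1$ below all the others. After rounding, the gap still exceeds $2\Lambda$. The same $u$ is then the unique minimizer for all nodes within distance $\Lambda$ of $v$, so $v$ has margin above $\Lambda$. W.h.p. this happens for every $v$ in some partition.

To compute margins, one exchange identifies the nodes that have an $H$-neighbor in another cluster of the partition. Run a wave of range $\Lambda$ with start value 1 at these nodes and $\infty$ elsewhere. The label of each node is its margin in its own cluster. ∎

A wave can be run with $R$ exchanges, but every node then places up to $\Delta R$ calls. The next lemma avoids this by the wake-up method of [6, 11].

**Lemma 2.4.** *For $1\le\Lambda\le n^2$, a $\Lambda$-cover of $H$ can be computed w.h.p. in $\tilde O(\Delta\Lambda)$ rounds with $\tilde O(\Delta+k)$ calls per node.*

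*Proof.* A 1-cover follows from Lemma 2.3 by running the waves with exchanges. We prove the following claim.

*Given $k^i$-covers for $0\le i\le I$, a wave of range $R\in[k^I,Lk^{I+1}]$ can be run in $\tilde O(\Delta R)$ rounds with $\tilde O(\Delta+k)$ calls per node.*

With Lemma 2.3, the claim yields $k^i$-covers successively for all $k^i\le\Lambda$, and then the $\Lambda$-cover.

*The procedure.* The wave has steps $\tau=0,\dots,R$, and the nodes of label $\tau$ are reached in step $\tau$. Call $u$ *$i$-hot* at step $\tau$ if it was reached in an earlier step or $\sigma_u<\tau+k^i$. Nodes also become *$i$-alert*, and then remain so. Initially every node is $(I+1)$-alert only.

Step $\tau$ begins with a check for each $i\le I$ such that $k^i$ divides $\tau$, in decreasing order of $i$. In the check, every node that is $(i+1)$-alert but not $i$-alert asks whether its home in the $k^i$-cover contains an $i$-hot node. If so, it becomes $i$-alert. The check uses three passes over the trees of each partition:

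- Hot flags are convergecast. A node calls its parent only the first time that it holds a flag, and the root remembers the flag.
- Questions are convergecast. Only nodes with a question in their subtree call.
- The same nodes fetch the answer in a broadcast.

After the checks, the nodes reached in step $\tau-1$ and the unreached 0-alert nodes call along all edges they own. An unreached node $v$ becomes reached if $\sigma_v=\tau$, or if it was in contact with a node reached in step $\tau-1$.

*Correctness.* Suppose that $\lambda(v)\le R$ and that all steps before $\lambda(v)$ were correct. Let $\tau_i$ be the largest multiple of $k^i$ not exceeding $\lambda(v)$. Take a node $u$ attaining the minimum in $\lambda(v)$, and a shortest path from $u$ to $v$.

If the path has at most $k^i$ edges, then $u$ is $i$-hot at step $\tau_i$. Otherwise the node $k^i$ edges before $v$ has label $\lambda(v)-k^i<\tau_i$, so it is $i$-hot at that step. In both cases the hot node lies in the home of $v$.

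Since $\tau_I\le\dots\le\tau_0$, downward induction shows that $v$ is $i$-alert by step $\tau_i$. So $v$ is 0-alert in step $\lambda(v)$. Unless $v$ is a root, both it and its predecessor on the path call along their owned edges in that step, and $v$ is reached. No node is reached too early, since a node reached in step $\tau$ has label at most $\tau$.

*Cost.* Labels within a cluster of the $k^i$-cover differ by at most $2Lk^i$. Hence a node that is $i$-alert at step $\tau$, with $i\le I$, has $\lambda(v)<\tau+3Lk^i$.

For $i<I$, a node $v$ therefore asks at scale $i$ only during the steps in $(\lambda(v)-3Lk^{i+1},\lambda(v)]$. Each cluster of scale $i$ is thus asked in $O(Lk)$ checks. At scale $I$ there are only $O(Lk)$ checks in total. A node is 0-alert and unreached for $O(L)$ steps. This gives $\tilde O(\Delta+k)$ calls per node.

A check at scale $i$ takes $O(L^2k^i)$ rounds and occurs $O(R/k^i)$ times. The rest of a step takes $\Delta$ rounds. The time bound follows. ∎

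The union of the trees of a 1-cover, with each edge owned by the child, gives a sparsification step like the one in [8].

**Corollary 2.5.** *Given a subgraph $Q$, one can w.h.p. compute a subgraph $\mathrm{Sp}(Q)\subseteq Q$ of out-degree $L$ in which every edge of $Q$ has stretch at most $2L$. This takes $O(L^2)$ exchanges on $Q$.*

### 2.4 A Sampling Lemma

**Lemma 2.6.** *Let $\mathcal P$ be a partition of $V$ into cells with prices $\omega(A)\ge0$, and let $\omega(\mathcal P)$ be their sum. For $A\in\mathcal P$ and $1\le i\le L$, let $Y_{A,i}\subseteq E(A)$ be mutually independent random sets. Suppose that each fixed nonempty $X\subseteq E(A)$ with $|X|\ge\omega(A)$ is disjoint from $Y_{A,i}$ with probability at most $(2/3)^L$.*

*Then w.h.p. the following holds for every subgraph $H$ and every $s$. If all cells have diameter at most $s$ in $H$, and all sampled edges have stretch at most $s$ in $H$, then at most $8L\,\omega(\mathcal P)$ edges of $G$ have stretch above $5Ls$ in $H$.*

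*Proof.* Contract the cells. It suffices to show that, for all but $8L\,\omega(\mathcal P)$ edges, the cells of the two endpoints are joined by a path of at most $2L$ sampled edges. Such a path gives stretch at most $(4L+1)s$.

For the analysis only, run the following process, as in [3]. Initially each cell is a *group* with itself as center. In stage $i=1,\dots,L$, each group survives independently with probability $1/2$. Consider a cell $A$ of a group that does not survive. If $Y_{A,i}$ contains an edge to a cell that began the stage in a surviving group, then $A$ joins one such group. Otherwise $A$ *retires*.

After stage $i$, each cell of a group is within $i$ sampled edges of its center. W.h.p. no group survives all stages, so every cell retires.

Take an edge between distinct cells $A$ and $A'$, where $A$ retires in stage $i$ and $A'$ retires no earlier. Let $\Gamma$ be the group of $A'$ at the start of stage $i$.

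- If $A\in\Gamma$, the two cells are within $2(i-1)$ sampled edges.
- If $A\notin\Gamma$ and $A$ has at least $\omega(A)$ edges to $\Gamma$, then w.h.p. $Y_{A,i}$ contains one, since the groups are independent of $Y_{A,i}$. The two cells are then within $2i-1$ sampled edges.
- Otherwise, charge the edge to $A$.

Condition on the groups at the start of stage $i$. Consider the groups, other than its own, to which $A$ has fewer than $\omega(A)$ edges. Suppose that $A$ has more than $8L\,\omega(A)$ edges to these groups in total.

Divided by $\omega(A)$, the number of these edges that lead to surviving groups is a sum of independent $[0,1]$ variables with mean above $4L$. By a Chernoff bound it is at least 1, except with probability $e^{-L/2}$. In that case $Y_{A,i}$ w.h.p. contains such an edge, and $A$ does not retire in stage $i$. So w.h.p. each cell $A$ is charged at most $8L\,\omega(A)$ edges. ∎

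## 3 Computing a Sparse Subgraph with Few Calls

We build subgraphs $H_0\subseteq H_1\subseteq\cdots$ in phases. Define
$$r_0=8L(20L)^{6J},\qquad r_j=r_0\,(kL^3)^j,\qquad M_j=\frac{3n}{b}\Big(\frac{L^3}{k^2}\Big)^j .$$
Let $F_j$ be the set of edges of $G$ whose stretch in $H_j$ exceeds $r_j$. We will show that $|F_j|\le8LM_j$.

The last phase $j^*$ is the first $j$ with $8LM_j<1$. Since $M_0\ge3$ and $k^2/L^3\ge k$, we have $1\le j^*\le J+1$. For $j\le j^*$,
$$M_j\,r_{j+1}^2=\frac{3n}{b}\,r_0^2\,k^2L^{9j+6}=\hat O(n/b). \tag{1}$$
As $M_{j^*-1}\ge1/(8L)$, it follows that $r_{j^*}=\hat O(\sqrt{n/b})$.

### 3.1 Algorithm

**Set-up (phase 0).** For $6JbkL^2$ rounds, every node calls a uniformly random neighbor. Let $Q$ consist of the edges used, each owned by its caller. Set $H_0=\mathrm{Sp}(Q)$.

**Clusters and bands.** Phase $j\ge1$ begins by computing a $(2k+1)r_{j-1}$-cover $\mathcal C_j$ of $H_{j-1}$. This cover is kept for all later phases. Its clusters are said to have *level* $j$, and their margins always refer to $H_{j-1}$. Their diameter in $H_{j-1}$ is at most
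$$2L(2k+1)r_{j-1}\le 6kL\,r_{j-1}\le r_j/(5L). \tag{2}$$

For $C\in\mathcal C_j$ and $1\le t\le k$, define the set $S_t(C)$ and the *band* $B_t(C)$ by
$$S_t(C)=\{v:\delta_C(v)>2t\,r_{j-1}\},\qquad B_t(C)=\{v:2t\,r_{j-1}<\delta_C(v)\le(2t+1)\,r_{j-1}\}.$$
Each node knows which of these sets contain it. A node whose home is $C$ lies in every $S_t(C)$.

The root of $C$ draws $L$ independent uniform *offsets* in $\{1,\dots,k\}$ and broadcasts them.

**Discarding edges.** At the start of each phase, every edge of $G$ is *live*. To *probe* an edge is to call along it, after which both endpoints discard it.

A *request* $(v,\theta)$ asks that all edges of $E_\theta$ incident to $v$ be discarded. The procedure $\mathrm{Clear}_i$ attempts to serve a batch of requests using clusters of level at most $i$.

*Procedure $\mathrm{Clear}_0$.* For each request $(v,\theta)$, if $v$ has at most $6bL$ live edges in $E_\theta$, it probes all of them.

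*Procedure $\mathrm{Clear}_i$, for $i\ge1$.*

1. The class of each request $(v,\theta)$ is convergecast in the home of $v$ in $\mathcal C_i$, with duplicates removed. Each root broadcasts the resulting *list* of classes to its cluster.
2. For each class $\theta$ on the list of a cluster $C$, each $a\in\{1,\dots,k\}$ and each offset $z$ of $C$, form the *trial* $(C,\theta_a,t)$, where $t\in\{1,\dots,k\}$ and $t\equiv a+z \pmod k$. Every node $u\in B_t(C)$ issues the request $(u,\theta_a)$. Run $\mathrm{Clear}_{i-1}$ once, on all these requests together.
3. For each trial $(C,\theta_a,t)$, apply Lemma 2.2 with $s=6k$ to the live edges of $E_{\theta_a}$ leaving $S_t(C)$. The trial *succeeds* if they are recovered. No edge is discarded during this step.
4. For each successful trial, the recovered edges are probed by their endpoints in $S_t(C)$. Every node of $S_t(C)$ then discards all its edges in $E_{\theta_a}$.

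**The rest of phase $j$.** The root of each $C\in\mathcal C_j$ draws and broadcasts $L^2$ independent hash functions. Each node with home $C$ requests the classes $(h,0^a)$, for all these functions $h$ and all $0\le a\le\lceil2\log n\rceil$. The nodes run $\mathrm{Clear}_j$ on these requests.

Let $Q'$ consist of the edges probed in this phase, each owned by its caller. Set $H_j=H_{j-1}\cup\mathrm{Sp}(Q')$.

The output is $H=H_{j^*}$. All strings in the classes used have length at most $\lceil2\log n\rceil+(J+1)\log k\le L$, as required.

### 3.2 Analysis

We start with the set-up. Write $\deg^*(A)$ for the largest degree in $G$ of a node of $A$.

**Lemma 3.1.** *W.h.p. $|F_0|\le n/b$, and there is a partition $\mathcal P_0$ of $V$ into cells of diameter at most $r_0$ in $H_0$ with $\sum_{A\in\mathcal P_0}\deg^*(A)\le3n$.*

*Proof.* Divide the set-up into $6J$ batches, each made of $L$ blocks of $bkL$ rounds. Let $Q_i$ consist of the edges used in the first $i$ batches, and let $s_i=(20L)^i$. Let $\nu_i$ count the edges of $G$ with stretch above $s_i$ in $Q_i$. Then $\nu_0\le n^2$.

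Given $Q_i$, scan the nodes in order of non-increasing degree in $G$. A node within $Q_i$-distance $2s_i$ of an earlier center joins the cell of such a center. Any other node becomes the center of a new cell. Cells have diameter at most $4s_i$ in $Q_i$, and each center has the largest degree in its cell.

The balls of radius $s_i$ around the centers are disjoint. Each $G$-neighbor of a center either lies in its ball or is joined to it by an edge counted in $\nu_i$. Hence
$$\sum_A\deg^*(A)\le n+2\nu_i. \tag{3}$$

Let $Y_{A,l}$ be the set of edges called by nodes of $A$ in block $l$ of batch $i+1$. It misses a fixed $X\subseteq E(A)$ with probability at most $\exp(-bkL|X|/\deg^*(A))$. So Lemma 2.6 applies with prices $\deg^*(A)/(bk)$, subgraph $Q_{i+1}$ and $s=4s_i$. It gives
$$\nu_{i+1}\le\frac{8L(n+2\nu_i)}{bk}\le\frac{n/b+\nu_i}{\sqrt k}.$$
Therefore $\nu_{6J}\le 2n/(b\sqrt k)+n^2k^{-3J}\le n/b$.

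Let $\mathcal P_0$ be the partition obtained from $Q=Q_{6J}$. By (3) its degree sum is at most $3n$. Passing to $H_0$ multiplies distances by at most $2L$, and $2L\cdot4s_{6J}=r_0$. Both claims follow. ∎

For $i\ge1$, the *cell* of a cluster $C\in\mathcal C_i$ is the set of nodes whose home is $C$. Let $\mathcal P_i$ be the partition of $V$ into the nonempty cells. By Lemma 3.1 and (2), the cells of $\mathcal P_i$ have diameter at most $r_i$ in $H_i$, for every $i\ge0$.

**Lemma 3.2.** *Let $C\in\mathcal C_i$ and $1\le t\le k$.*

1. *Every edge of $G$ leaving $S_t(C)$ belongs to $F_{i-1}$ or has an endpoint in $B_t(C)$.*
2. *A cell of $\mathcal P_{i-1}$ that meets $B_t(C)$ is contained in $C$ and meets no other band of $C$.*

*Proof.* Put $r=r_{i-1}$. If $d_{H_{i-1}}(u,v)\le r$, then $\delta_C(v)\le\delta_C(u)+r$.

For (1), let $\{u,v\}\notin F_{i-1}$ with $v\in S_t(C)$ and $u\notin S_t(C)$. Then $\delta_C(v)\le2tr+r$, so $v\in B_t(C)$.

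For (2), all nodes of the cell have margin in $((2t-1)r,(2t+2)r]$. These margins are positive, and no other band has margins in this interval. ∎

Next we show that discarding is consistent and inexpensive, whether or not the requests are served.

**Lemma 3.3.** *W.h.p. the following hold in phase $j\ge1$.*

1. *After each step, the endpoints of every edge agree on whether it is live.*
2. *Every discarded edge has stretch at most $r_j/(5L)$ in $H_j$.*
3. *The phase takes $\hat O(r_j+b)$ rounds and $\hat O(b)$ calls per node. Apart from $\mathrm{Clear}_0$ and the computation of $\mathrm{Sp}(Q')$, it takes $\hat O(r_j)$ rounds and $\hat O(1)$ calls per node.*

*Proof.* A probe preserves agreement. Consider a live edge discarded because of a successful trial $(C,\theta_a,t)$. If both endpoints are in $S_t(C)$, both discard it. Otherwise it was recovered and probed. This proves (1).

It also shows that a discarded edge was probed or lies inside a cluster of level at most $j$. So item 2 follows from Corollary 2.5 and inequality (2).

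For (3), let $\ell_i$ be the maximum length of a list in $\mathrm{Clear}_i$, and let $\ell_0$ be the maximum number of requests of a node in $\mathrm{Clear}_0$. We have $\ell_j\le L^3$.

A band of a level-$i$ cluster occurs in at most $L\ell_i$ trials. By Lemma 3.2, a cell of $\mathcal P_{i-1}$ meets at most one band in each of the $L$ partitions. Its nodes therefore request at most $L^2\ell_i$ distinct classes in total. Hence $\ell_{i-1}\le L^2\ell_i$, and every $\ell_i$ is at most $L^{2j+3}=\hat O(1)$.

At each level a node belongs to $L$ clusters, each with $\hat O(1)$ trials. A trial costs $O(k)$ calls per node and $O(kr_j)$ rounds. The partitions, and the trials of each cluster, are processed one after another. Since $H_{j-1}$ has out-degree at most $jL$, Lemma 2.4 computes $\mathcal C_j$ within the stated bounds.

Finally, $\mathrm{Clear}_0$ takes at most $6bL\ell_0=\hat O(b)$ rounds. So $Q'$ has out-degree $\hat O(b)$, and computing $\mathrm{Sp}(Q')$ takes $\hat O(b)$ rounds. ∎

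**Prices.** For $A\in\mathcal P_0$, let $\omega(A)=\deg^*(A)/b$. For $C\in\mathcal C_i$ with cell $A\in\mathcal P_i$, let
$$W(C)=\sum_{A'\in\mathcal P_{i-1},\ A'\subseteq C}\omega(A'),\qquad \omega(A)=\frac{|F_{i-1}\cap E(C)|+2W(C)}{k^2}. \tag{4}$$
All prices of levels at most $j$ are determined before the hash functions of phase $j$ are drawn.

**Lemma 3.4.** *W.h.p. the following holds in phase $j$, for every $0\le i\le j$. Let $(v,\theta)$ be a request given to $\mathrm{Clear}_i$, where $v\in A\in\mathcal P_i$ and $q(\theta)\,\omega(A)\le1$. When $\mathrm{Clear}_i$ ends, all edges of $E_\theta$ incident to $v$ are discarded.*

*Proof.* Call a band of $C\in\mathcal C_i$ *cheap* if every cell of $\mathcal P_{i-1}$ that meets it has price at most $2W(C)/k$. By Lemma 3.2, different bands meet different cells, all contained in $C$. So at least half of the bands are cheap.

W.h.p. the following hold for all nodes $u$, all clusters $C\in\mathcal C_i$ with $1\le i\le j$, and all classes $\eta$ that can occur in phase $j$.

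- (a) For every $a$, some offset $z$ of $C$ makes the band with index $t\equiv a+z \pmod k$ cheap.
- (b) If $q(\eta)\deg(u)\le b$, then $u$ has at most $6bL$ edges in $E_\eta$.
- (c) If $q(\eta)\,|F_{i-1}\cap E(C)|\le k$, then $|F_{i-1}\cap E(C)\cap E_\eta|\le6k$.

Item (a) holds because the cheap bands are determined before the offsets are drawn. Items (b) and (c) follow from Lemma 2.1: the edge sets involved are fixed before the hash functions are drawn, and only $\hat O(n^2)$ classes can occur.

We now use induction on $i$. For $i=0$, the hypothesis gives $q(\theta)\deg(v)\le b$. By (b), $v$ probes all its live edges in $E_\theta$.

For $i\ge1$, let $C$ be the home of $v$, so that $\theta$ is on the list of $C$. Fix a subclass $\theta_a$. By (a), there is a trial $(C,\theta_a,t)$ whose band is cheap. By (4), every cell $A'\in\mathcal P_{i-1}$ meeting $B_t(C)$ satisfies
$$q(\theta_a)\,\omega(A')\le\frac{q(\theta)}{k}\cdot\frac{2W(C)}{k}\le q(\theta)\,\omega(A)\le1 .$$
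By induction, after step 2 no edge of $E_{\theta_a}$ incident to $B_t(C)$ is live.

By Lemma 3.2, the live edges of $E_{\theta_a}$ that leave $S_t(C)$ now all belong to $F_{i-1}\cap E(C)$. Using (4) again,
$$q(\theta_a)\,|F_{i-1}\cap E(C)|\le\frac{q(\theta)}{k}\cdot k^2\,\omega(A)\le k .$$
By (c) there are at most $6k$ such edges, so the trial succeeds. Since $v\in S_t(C)$, it discards its edges in $E_{\theta_a}$. This holds for every $a$. ∎

**Lemma 3.5.** *W.h.p., $\omega(\mathcal P_j)\le M_j$ and $|F_j|\le8LM_j$ for all $0\le j\le j^*$.*

*Proof.* The case $j=0$ follows from Lemma 3.1. Let $j\ge1$, and assume the claim for $j-1$.

An edge is incident to at most $2L$ clusters of $\mathcal C_j$, and a cell of $\mathcal P_{j-1}$ is contained in at most $L$ of them. Summing (4) gives
$$\omega(\mathcal P_j)\le\frac{2L|F_{j-1}|+2L\,\omega(\mathcal P_{j-1})}{k^2}\le\frac{16L^2+2L}{k^2}\,M_{j-1}\le M_j .$$

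For $A\in\mathcal P_j$, let $a$ be the least nonnegative integer with $2^{-a}\omega(A)\le1$. Since $\omega(A)\le3n$, we have $a\le\lceil2\log n\rceil$. Split the $L^2$ hash functions of the cluster of $A$ into $L$ groups of size $L$. Let $Y_{A,l}$ be the union of the sets $E(A)\cap E_{(h,0^a)}$ over the functions $h$ in group $l$.

If $a=0$, then $Y_{A,l}=E(A)$. Otherwise, every $X\subseteq E(A)$ with $|X|\ge\omega(A)$ has $2^{-a}|X|>1/2$. By Lemma 2.1, $Y_{A,l}$ then misses $X$ with probability at most $(2/3)^L$. So these sets satisfy the hypothesis of Lemma 2.6.

By Lemma 3.4, all their edges are discarded. By Lemma 3.3, these edges have stretch at most $r_j/(5L)$ in $H_j$. By (2), the same bound holds for the diameters of the cells. Lemma 2.6 with $s=r_j/(5L)$ gives $|F_j|\le8L\,\omega(\mathcal P_j)\le 8LM_j$. ∎

*Proof of Theorem 1.2.* The set-up takes $\hat O(b)$ rounds. Lemma 3.3, with $j^*\le J+1$ and $r_{j^*}=\hat O(\sqrt{n/b})$, gives the bounds on rounds and calls. The out-degree of $H$ is at most $(J+2)L=O(\log^2n)$.

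By Lemma 3.5, $F_{j^*}$ is empty. Write $\mathrm{st}(e)$ for the stretch of $e$ in $H$. Since $H_j\subseteq H$, an edge with $r_j<\mathrm{st}(e)\le r_{j+1}$ belongs to $F_j$. By Lemma 3.5 and (1),
$$\sum_{e:\ \mathrm{st}(e)>r_0}\mathrm{st}(e)^2\le\sum_{j<j^*}8LM_j\,r_{j+1}^2=\hat O(n/b).$$

Take a shortest path in $G$ from $u$ to $v$, with $d$ edges. Its edges of stretch at most $r_0$ contribute at most $r_0d=\hat O(d)$ to $d_H(u,v)$. By Cauchy–Schwarz, its other edges contribute $\hat O(\sqrt{dn/b})$. ∎

## 4 Rumor Spreading in $\hat O(D+\sqrt{nD/b}+b)$ Rounds

We turn $H$ into a shallow spanning tree, without knowledge of $D$.

**Lemma 4.1.** *W.h.p., in $\hat O(D+\sqrt{nD/b}+b)$ rounds and with $\hat O(b)$ calls per node, the nodes compute a rooted spanning tree of $G$. Each node learns its parent, its depth, and a common bound $\hat O(D+\sqrt{nD/b})$ on the depth of the tree.*

*Proof.* Compute $H$ by Theorem 1.2. It is connected and has diameter $D_H=\hat O(D+\sqrt{nD/b})$.

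For $\Lambda=1,2,4,\dots$, compute a $\Lambda$-cover of $H$ by Lemma 2.4. For each partition, use an exchange, a convergecast and a broadcast to tell each cluster whether an edge of $H$ leaves it.

A cluster with no such edge is all of $V$. So all nodes detect the first such cluster at the same time, and they output its tree, whose depth is at most $L\Lambda$.

This happens at the latest when $\Lambda\ge D_H$, since every home cluster is then $V$. There are $O(\log n)$ iterations. Together they take $\tilde O(D_H)$ rounds and $\tilde O(k)$ calls per node. ∎

*Proof of Theorem 1.1.* Build the tree of Lemma 4.1, convergecast the rumor to its root, and broadcast it. This adds at most two calls per node, and a number of rounds equal to twice the depth bound. ∎

## 5 Applications

The root of the tree is a leader. A minimum, maximum, sum or count of $O(\log n)$-bit values takes one convergecast and one broadcast.

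**Corollary 5.1.** *In GOSSIP-CONGEST, spanning tree construction, leader election and these aggregate functions can be solved w.h.p. within the bounds of Theorem 1.1.*

For MST we use the following result of Haeupler, Hershkowitz and Wajc [14, Theorem 1.2, applied to general graphs].

**Theorem 5.2 ([14]).** *Consider a CONGEST network with $n'$ nodes, $m'$ edges and diameter $D'$, partitioned into connected parts. Each node holds an $O(\log n')$-bit value and knows which of its neighbors are in its part. For any commutative and associative operation on such values, all nodes can w.h.p. learn the aggregate of their part in $\tilde O(D'+\sqrt{n'})$ rounds with $\tilde O(m')$ messages.*

*Proof of Theorem 1.3.* A gossip round can be simulated in $\tilde O(1)$ CONGEST rounds, with $\tilde O(1)$ messages per call.

The additive term $b$ in the running time comes only from the random calls of the set-up, from $\mathrm{Clear}_0$, and from the exchanges of Corollary 2.5. In the first two, a node only has to notify a set of neighbors that it can determine locally. In CONGEST this takes one round and one message per neighbor. An exchange takes $\tilde O(1)$ rounds.

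These steps thus take $\tilde O(1)$ rounds in total and use each edge $\tilde O(1)$ times. They send $\hat O(\min\{m,nb\})$ messages. All other steps send $\hat O(n)$ messages. This proves (1), and gives a spanning tree $T$ of depth at most $\rho=\hat O(D+\sqrt{nD/b})$.

For (2) we follow the reduction used in [10, 12, 16]. Run the $O(\log n)$ phases of Borůvka's algorithm, breaking ties by IDs. The FindMin procedure of [19] w.h.p. finds the lightest edge leaving a fragment using $\tilde O(1)$ broadcasts and aggregations within that fragment. Choosing a fragment leader is also an aggregation, and announcing the chosen edge to its other endpoint takes one message.

To perform these operations, simulate a network with two adjacent copies of each node. The first copies are connected by $T$ and form singleton parts. The second copies are connected by the current forest, and its fragments are the remaining parts.

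This network has $2n$ nodes, fewer than $3n$ edges, and diameter at most $2\rho+2$. Each real edge simulates at most two of its edges. By Theorem 5.2, each Borůvka phase takes $\tilde O(\rho+\sqrt n)$ rounds and $\tilde O(n)$ messages. ∎

## 6 Conclusion

Gossip with small messages can spread a rumor on any connected graph in $\sqrt{nD}\cdot n^{o(1)}$ rounds, with each node placing $n^{o(1)}$ calls. For $D=n^{o(1)}$, the same construction gives a $KT_1$ CONGEST algorithm for MST that is optimal in rounds and messages up to $n^{o(1)}$ factors.

We prove no lower bound for rumor spreading. The main open question is whether about $\sqrt{nD}$ rounds are necessary with $n^{o(1)}$ calls per node. It would also be interesting to replace the $n^{o(1)}$ factors by polylogarithmic ones, and to obtain the weak conductance bound of [8] with few calls.
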